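# Global recovery in tensor robust principal component analysis via the tensor nuclear over Frobenius norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tensor robust principal component analysis (TRPCA) with the ratio of the tensor nuclear norm to the Frobenius norm (TNF) as the low-rank penalty and the $\ell_1$ norm as the sparse penalty. The existing theory for this nonconvex model concerns local minimizers. We determine its global minimizers. The true decomposition is typically not one of them, whatever the weight. Nevertheless, under incoherence conditions, every global minimizer agrees with the true decomposition outside a single tube, and one median repairs that tube exactly. The result allows a tubal rank within one logarithmic factor of the dimension. It covers any fixed fraction below $1/2$ of randomly located errors with adversarial signs, or below $1$ with random signs. Both ends of our interval for the weight are optimal up to constants. We also correct the earlier local guarantee and extend it to the TNF$+$ model.

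## 1 Introduction

Videos and other multidimensional data are often close to low-rank tensors, except for a set of grossly corrupted entries. TRPCA seeks to split an observation $\mathcal X=\mathcal L_0+\mathcal E_0\in\mathbb R^{n_1\times n_2\times n_3}$ into its low-rank part $\mathcal L_0$ and its error $\mathcal E_0$. We measure rank by the tubal rank, which comes from the tensor singular value decomposition (t-SVD) [7].

For matrices, Candès et al. [1] proved that a convex program recovers both parts under a small constant fraction of randomly located errors. Ganesh et al. [5] and Chen et al. [2] treated dense errors. Lu et al. [9] extended the guarantee of [1] to the tensor nuclear norm. The admissible rank in [1, 9] is two logarithmic factors below the dimension.

Ratios of norms are scale-invariant alternatives to convex penalties. For the $\ell_1/\ell_2$ ratio under linear measurements, Rahimi et al. [10] proved local optimality, and Xu et al. [12] gave conditions for global optimality. Zheng et al. [13] introduced TNF for tensor completion, and Fan et al. [4] studied Ky Fan denominators. For TRPCA, Zheng, Lou, Tian and Wang [14] proposed the TNF model
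$$
\min_{\mathcal L\ne\mathcal O,\ \mathcal E}\ \frac{\|\mathcal L\|_*}{\|\mathcal L\|_F}+\lambda\|\mathcal E\|_1\quad\text{s.t.}\quad\mathcal X=\mathcal L+\mathcal E. \tag{1}
$$
Their main theorem asserts that $(\mathcal L_0,\mathcal E_0)$ is a local minimizer of (1). The recent guarantee of Gong et al. [6] for factorized robust PCA is also local. We know of no earlier description of the global minimizers of (1).

Our contributions are the following.

- We prove that every global minimizer of (1) determines $\mathcal L_0$ exactly. No side constraint is added, and $\lambda$ can be computed from $\|\mathcal X\|_F$.
- We show that our interval for $\lambda$, and the resulting bound on the size of the errors, cannot be enlarged by more than constant factors.
- We show that the local theorem of [14] fails on its stated interval for $\lambda$. We prove a corrected version that also covers TNF$+$, whose analysis was left open in [14].

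Sect. 2 states the global guarantee, Sect. 3 its optimality, and Sect. 4 the local guarantees. Sect. 5 concludes. The proofs are in the appendices.

## 2 TNF-based TRPCA model and global recovery guarantee

### 2.1 Notations and preliminary

Put $N=n_1n_2n_3\ge2$, $n_{(1)}=\max\{n_1,n_2\}$, $n_{(2)}=\min\{n_1,n_2\}$ and $n=\max\{n_1,n_2,n_3\}$. The tubes of a tensor $\mathcal A$ are the vectors $\mathcal A_{ij:}$. The quantities $\|\cdot\|_0$, $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise.

The unnormalized discrete Fourier transform along the tubes gives matrices $\overline{\mathbf A}_f$, $0\le f<n_3$. They are the blocks of a block diagonal matrix $\overline{\mathbf A}$. Blocks $f$ and $n_3-f$ are complex conjugates. We call $f=0$, and $f=n_3/2$ when $n_3$ is even, the *real frequencies*.

The t-product $\mathcal A*\mathcal B$ and the transpose $\mathcal A^*$ correspond to $\overline{\mathbf A}\,\overline{\mathbf B}$ and $\overline{\mathbf A}^*$. With $\langle\mathbf A,\mathbf B\rangle=\operatorname{Re}\operatorname{Tr}(\mathbf A^*\mathbf B)$, the spectral, nuclear and Frobenius norms satisfy
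$$
\|\mathcal A\|=\|\overline{\mathbf A}\|,\qquad n_3\|\mathcal A\|_*=\|\overline{\mathbf A}\|_*,\qquad \sqrt{n_3}\|\mathcal A\|_F=\|\overline{\mathbf A}\|_F,\qquad n_3\langle\mathcal A,\mathcal B\rangle=\langle\overline{\mathbf A},\overline{\mathbf B}\rangle .
$$

Throughout, $\mathcal L_0$ is fixed and has tubal rank $r\ge1$. Its skinny t-SVD is $\mathcal U*\mathcal S*\mathcal V^*$, where every block of $\overline{\mathbf U}$ and $\overline{\mathbf V}$ has $r$ orthonormal columns.

**Definition 1 (spike).** A spike is a tensor $\mathcal Z$ whose Fourier blocks all vanish except for $\overline{\mathbf Z}_f=\pm\mathbf e_i\mathbf e_j^*$ at one real frequency $f$. Its only nonzero tube is therefore $\pm n_3^{-1}(1,1,\dots)$ or $\pm n_3^{-1}(1,-1,\dots)$, and $\|\mathcal Z\|_1=1$.

### 2.2 The true pair in the TNF model

We first record two obstructions.

**Proposition 1.** *Let $\mathcal E_0\neq\mathcal O$ and $R_0=\sqrt{n_3}\|\mathcal L_0\|_*/\|\mathcal L_0\|_F$.*

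*(a) If $\lambda\|\mathcal L_0\|_F>1+\sqrt r$, then $(\mathcal L_0,\mathcal E_0)$ is not a local minimizer of (1).*

*(b) If $(R_0-1)^2/R_0>8n_3\sqrt{n_{(2)}/\|\mathcal E_0\|_0}$, then it is not a global minimizer for any $\lambda>0$.*

The interval in [14, Theorem 1] forces $\lambda\|\mathcal L_0\|_F>2\sqrt{6r}$. By (a), that theorem cannot hold as stated when $\mathcal E_0\ne\mathcal O$. Theorem 3 below gives a valid interval.

For an $n\times n\times n$ tensor with $\rho n^3$ errors, the right side in (b) is $8/\sqrt\rho$. If $\mathcal L_0$ is well conditioned, $R_0$ is of order $\sqrt{rn}$. A global theory must therefore describe minimizers that differ from the true pair.

### 2.3 Recovery guarantee

**Definition 2 (incoherence parameters).** Following [9], let $\mu$ satisfy
$$
\max_i\|\mathcal U_{i::}\|_F^2\le\frac{\mu r}{n_1n_3},\qquad \max_j\|\mathcal V_{j::}\|_F^2\le\frac{\mu r}{n_2n_3}. \tag{2}
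$$
Let $\omega$ be the largest $\ell_1$ norm of a tube of $\mathcal U*\mathcal U^*$ or $\mathcal V*\mathcal V^*$. Let $\theta\le\omega$ be the largest diagonal entry of their Fourier blocks at real frequencies. Put
$$
g=\|\mathcal U*\mathcal V^*\|_\infty,\qquad \beta=n_3g+\theta .
$$

The third incoherence condition of [9, 14] is a bound on $g$. We keep $g$ explicit instead.

Fix $\delta\in(0,1/2]$. We consider two error models.

**M1 (adversarial signs).** Each index belongs to $\Omega$ independently with probability $\rho\le(1-\delta)/2$. Then $\mathcal E_0$ is any tensor supported in $\Omega$.

**M2 (random signs).** The entries of $\operatorname{sgn}(\mathcal E_0)$ are independent and equal $1,-1,0$ with probabilities $\rho/2,\rho/2,1-\rho$, where $\rho\le1-\delta$. The magnitudes are then arbitrary, and $\Omega$ denotes the support.

**Theorem 1.** *There are $C,c>0$, depending only on $\delta$, with the following property. Assume M1 or M2, and*
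$$
r\le\frac{c\,n_{(2)}n_3}{\mu\log N},\qquad n_3\ge C\log N,\qquad\omega\le c,\qquad\|\mathcal L_0\|\le(1-\delta)\,n_3\|\mathcal L_0\|_*. \tag{3}
$$
*With probability at least $1-2N^{-3}$, statements (i) and (ii) hold simultaneously for all admissible $\mathcal E_0$ and all $\lambda$ with*
$$
\frac{C\beta^2}{n_3^{3/2}\|\mathcal L_0\|_*}\le\lambda\le\frac{c}{\sqrt{nN}\,\|\mathcal X\|_F}. \tag{4}
$$

*(i) Problem (1) has a global minimizer. Every global minimizer has the form*
$$
(\hat{\mathcal L},\hat{\mathcal E})=(\mathcal L_0+m\mathcal Z,\ \mathcal E_0-m\mathcal Z), \tag{5}
$$
*where $\mathcal Z$ is a spike and $m$ is within a factor $2$ of $(\sqrt{n_3}\|\mathcal L_0\|_*/\lambda)^{1/2}$.*

*(ii) Let the tube $(i,j)$ contain an entry of $\hat{\mathcal E}$ of largest modulus. Then $\mathcal L_0=\hat{\mathcal L}$ outside this tube, and*
$$
(\mathcal L_0)_{ij:}=\hat{\mathcal L}_{ij:}+\operatorname{median}\big(|\hat{\mathcal E}_{ij:}|\big)\operatorname{sgn}(\hat{\mathcal E}_{ij:}).
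$$

Informally, a large spike increases the denominator in (1) at a small $\ell_1$ cost. On the remaining entries the model then behaves like a convex one.

The rank bound in (3) has one logarithm, where [9, 14] have two. The other three conditions in (3) are additional. The last one says that no single singular value of $\overline{\mathbf L}_0$ carries almost all of its nuclear norm. They all hold for Gaussian products, the type of low-rank tensor used in the experiments of [14].

**Corollary 1.** *Let $n_1=n_2=n_3=n$ be large. Let $\mathcal L_0$ be the t-product of independent Gaussian tensors of sizes $n\times r\times n$ and $r\times n\times n$, each with i.i.d. centered entries. Given $\mathcal L_0$, let the errors follow M1 or M2. Put $r'=\max\{r,\log n\}$ and $\lambda=c/(n^2\|\mathcal X\|_F)$. There is $c'=c'(\delta)>0$ such that, with probability $1-O(n^{-3})$, (i) and (ii) hold whenever*
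$$
r\le\frac{c'n}{\log n}\qquad\text{and}\qquad\|\mathcal X\|_F\le\frac{c'\sqrt{nr}}{r'\log n}\|\mathcal L_0\|_F .
$$

**Remark 1.** The interval (4) is nonempty only if the errors are not too large. Sect. 3 shows that this restriction is necessary. If a number $b>\|\mathcal L_0\|_\infty$ is known, one may first clip $\mathcal X$ to $[-b,b]$. Clipping preserves M1 and M2 and gives $\|\mathcal X\|_F\le b\sqrt N$, whatever the original magnitudes were.

## 3 Optimality of the parameter range

**Theorem 2.** *Assume (3), $n_3\le n_{(1)}$, $\|\mathcal L_0\|\le n_3\|\mathcal L_0\|_*/4$ and $\mathcal E_0\ne\mathcal O$. On the event of Theorem 1, if (1) has a global minimizer of the form (5) with any $m\ge0$, then*
$$
\frac{\delta\sqrt{n_3}\,\|\mathcal L_0\|_*}{18N\|\mathcal L_0\|_F^2}\le\lambda\le\frac{4\sqrt{n_3}\,\|\mathcal X\|_*}{\|\mathcal E_0\|_1^2}. \tag{6}
$$

The left ends of (4) and (6) agree up to constants when $\beta\lesssim n_3\sqrt{r/N}$ and $\|\mathcal L_0\|_*\gtrsim\sqrt r\|\mathcal L_0\|_F$. The right ends agree when a constant fraction of the entries carry errors, all of equal magnitude, and $\|\mathcal E_0\|_F\ge\|\mathcal L_0\|_F$. The latter follows from $\|\mathcal X\|_*\le\sqrt{n_{(2)}}\|\mathcal X\|_F$.

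**Example 1.** Let $n_1=n_2=n$ be large. Let $r\le cn/\log N$ be a power of two dividing $n$, and let $n_3$ be an odd prime with $\max\{r,C\log N\}\le n_3\le n$. Let $\mathbf A$ be the Kronecker product of an orthogonal Hadamard matrix of order $r$ with the square matrix of order $n/r$ whose entries all equal $r/n$. Using the Legendre symbol, set
$$
(\mathcal L_0)_{ijk}=\mathbf A_{ij}w_k,\qquad w_k=n_3^{-1/2}\left(\tfrac{k}{n_3}\right)+n_3^{-1}.
$$
By the formula for Gauss sums, all Fourier coefficients of $w$ have modulus one. Hence
$$
\mathcal U*\mathcal V^*=\mathcal L_0,\qquad \|\mathcal L_0\|_*=\|\mathcal L_0\|_F^2=r,\qquad \mu=n_3,\qquad \omega=\theta=r/n,\qquad \beta\le3n_3\sqrt{r/N}.
$$
Take a fixed $\rho>0$ and errors of equal magnitude on $\Omega$. With high probability, some $\lambda$ yields (5) if $\|\mathcal E_0\|_F/\|\mathcal L_0\|_F$ is below a small multiple of $\sqrt{n/r}$. No $\lambda$ does if it is above a large multiple of $\sqrt{n/r}$.

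## 4 Local guarantees and a variant of the TNF model

The TNF$+$ model of [14] is
$$
\min_{\mathcal L,\mathcal E\ne\mathcal O}\ \frac{\|\mathcal L\|_*}{\|\mathcal L\|_F}+\lambda_+\frac{\|\mathcal E\|_1}{\|\mathcal E\|_F}\quad\text{s.t.}\quad\mathcal X=\mathcal L+\mathcal E. \tag{7}
$$
The next result holds for every $n_3\ge1$. Put $\mathcal G=\mathcal U*\mathcal V^*-\|\mathcal L_0\|_*\mathcal L_0/\|\mathcal L_0\|_F^2$.

**Theorem 3.** *Assume M1 or M2, and only the first condition in (3). With probability at least $1-N^{-3}$, the pair $(\mathcal L_0,\mathcal E_0)$ is a strict local minimizer of (1) whenever*
$$
\frac2\delta\|\mathcal G\|_\infty<\lambda\|\mathcal L_0\|_F\le\frac1{510\sqrt{n_{(1)}n_3}} .
$$
*Under M1, if also $0<\|\mathcal E_0\|_\infty\|\mathcal E_0\|_1\le2\|\mathcal E_0\|_F^2$, it is a strict local minimizer of (7) with $\lambda_+=\lambda\|\mathcal E_0\|_F$.*

## 5 Conclusions

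Under (3) and (4), the global minimizers of the TNF model recover the low-rank tensor exactly after one tube is repaired. The range (4) is optimal up to constants. Our theorems concern the minimizers themselves. We do not claim that the algorithm of [14] reaches them, or that TNF outperforms the convex model. The global minimizers for bounded $n_3$, and the global behavior of TNF$+$, remain open.

## Appendix A Proof of Theorem 1

### A.1 Preliminary definitions and lemmas

Write
$$
S(\mathcal A)=\|\overline{\mathbf A}\|_*,\qquad Q(\mathcal A)=\|\overline{\mathbf A}\|_F,\qquad R=S/Q,\qquad\tau(\mathcal A)=S(\mathcal A)-\|\mathcal A\|.
$$
With $\Lambda=\sqrt{n_3}\lambda$, problem (1) is equivalent to minimizing
$$
\Phi(\mathcal L)=R(\mathcal L)-1+\Lambda\|\mathcal X-\mathcal L\|_1 .
$$
We use three elementary facts. In them, $\mathbf P,\mathbf P'$ are orthogonal projections.

**(F1)** We have $|\overline{\mathbf A}_f(i,j)|\le\|\mathcal A_{ij:}\|_1$. Expanding in matrix units gives $\|\overline{\mathbf A}_f\|_*\le\|\mathcal A\|_1$, and so $\|\mathcal A\|\le\|\mathcal A\|_1$. If $\mathbf P,\mathbf P'$ have diagonal entries at most $t$, the same expansion gives
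$$
\|\mathbf P\overline{\mathbf A}_f\|,\ \|\overline{\mathbf A}_f\mathbf P'\|\le\sqrt t\,\|\mathcal A\|_1,\qquad\|\mathbf P\overline{\mathbf A}_f\mathbf P'\|\le t\|\mathcal A\|_1 .
$$

**(F2)** Multiplication by a projection increases no singular value, and
$$
\|\mathbf M\|_*\ge\|\mathbf P\mathbf M\mathbf P'\|_*+\|(\mathbf I-\mathbf P)\mathbf M(\mathbf I-\mathbf P')\|_* .
$$
If $\mathbf W$ has rank one, then $\sigma_{l+1}(\mathbf M+\mathbf W)\le\sigma_l(\mathbf M)$ for all $l$.

**(F3)** Let $y=\tau(\mathcal A)/\|\mathcal A\|$. Then $\sqrt{1+y}\le R(\mathcal A)\le1+y$, because $\|\mathcal A\|^2\le Q^2\le\|\mathcal A\|S$. If $y\le1$, then also $R(\mathcal A)\ge(1+y)/\sqrt{1+y^2}\ge1+y-y^2$.

**Lemma 1.** *For every $\mathcal A\ne\mathcal O$ there is $\mathcal L\ne\mathcal O$ with $\Phi(\mathcal L)\le\Lambda\|\mathcal X-\mathcal A\|_1+2\sqrt{\Lambda S(\mathcal A)}$.*

*Proof.* Let $\mathcal L=\mathcal A+m\mathcal Z$ with $m=\sqrt{S(\mathcal A)/\Lambda}$. Choose the sign of the spike $\mathcal Z$ so that $\langle\mathcal A,\mathcal Z\rangle\ge0$. Then $\|\mathcal L\|\ge m$, and $\tau(\mathcal L)\le S(\mathcal A)$ by (F2). By (F3), $\Phi(\mathcal L)\le S(\mathcal A)/m+\Lambda m+\Lambda\|\mathcal X-\mathcal A\|_1$. ∎

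Let $\mathbf P_0=\overline{\mathbf U}\,\overline{\mathbf U}^*$, $\mathbf P_0'=\overline{\mathbf V}\,\overline{\mathbf V}^*$ and $\mathbf Y_0=\overline{\mathbf U}\,\overline{\mathbf V}^*$. Then
$$
\langle\mathbf Y_0,\overline{\mathbf L}_0\rangle=S(\mathcal L_0),\qquad|\langle\mathbf Y_0,\overline{\mathbf A}\rangle|\le n_3g\|\mathcal A\|_1. \tag{8}
$$
As in [9], the orthogonal projection $\mathcal P_{T^\perp}$ acts by $\overline{\mathbf A}\mapsto(\mathbf I-\mathbf P_0)\overline{\mathbf A}(\mathbf I-\mathbf P_0')$, and $\mathcal P_T$ is its complement. Put $\nu=\mu r/(n_{(2)}n_3)$. By (2), each unit tensor $\mathbf e_\alpha$, $\alpha=(i,j,k)$, satisfies $\|\mathcal P_T\mathbf e_\alpha\|_F^2\le2\nu$.

For a real frequency $f$, let $\Pi_f$ set block $f$ to zero, and let $\mathcal P_f=\Pi_f\mathcal P_{T^\perp}$. The two factors commute. Thus $\mathcal P_f$ is an orthogonal projection, and
$$
\|\mathbf e_\alpha-\mathcal P_f\mathbf e_\alpha\|_F^2\le2\nu+1/n_3. \tag{9}
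$$

Define $\psi_\alpha(t)=|t|$ for $\alpha\notin\Omega$. For $\alpha\in\Omega$, define $\psi_\alpha(t)=-|t|$ under M1 and $\psi_\alpha(t)=-\operatorname{sgn}(\mathcal E_0)_\alpha\,t$ under M2. These random functions are independent, 1-Lipschitz and positively homogeneous, and $\mathbb E\psi_\alpha(t)\ge\delta|t|$. For every admissible $\mathcal E_0$ and every $\mathcal H$,
$$
\Delta(\mathcal H):=\|\mathcal E_0-\mathcal H\|_1-\|\mathcal E_0\|_1\ge\sum_\alpha\psi_\alpha(\mathcal H_\alpha). \tag{10}
$$

The next lemma uses symmetrization and contraction, which are standard tools for the absolute loss [3]. A related estimate on the tangent space appears in [6].

**Lemma 2.** *Fix an index set $I$, a number $q\ge\max\{2,\log N\}$, and an orthogonal projection $\mathcal P$ with $\|\mathbf e_\alpha-\mathcal P\mathbf e_\alpha\|_F^2\le\nu'$ for all $\alpha$, where $\nu'>0$. With probability at least $1-e^{-q}$, all $\mathcal H$ satisfy*
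$$
\sum_{\alpha\in I}\psi_\alpha(\mathcal H_\alpha)\ge\delta\sum_{\alpha\in I}|\mathcal H_\alpha|-60\sqrt{q\nu'}\,\|\mathcal H\|_1-360\sqrt{n_3(n_{(1)}+q)}\,\|\mathcal P\mathcal H\|_* .
$$

*Proof.* The two subtracted terms add up to a norm of $\mathcal H$. Let $\mathbb B$ be its unit ball, and put
$$
V=\sup_{\mathcal H\in\mathbb B}\Big|\sum_{\alpha\in I}\big(\psi_\alpha(\mathcal H_\alpha)-\mathbb E\psi_\alpha(\mathcal H_\alpha)\big)\Big| .
$$
Let $\Xi$ have independent Rademacher entries on $I$ and zeros elsewhere. Symmetrization, followed by the contraction principle [8, Theorem 4.12] applied conditionally on the $\psi_\alpha$, gives
$$
\|V\|_{L^q}\le2\Big\|\sup_{\mathbb B}\Big|\sum_\alpha\Xi_\alpha\psi_\alpha(\mathcal H_\alpha)\Big|\Big\|_{L^q}\le4\Big\|\sup_{\mathbb B}|\langle\Xi,\mathcal H\rangle|\Big\|_{L^q}.
$$
Moreover, $|\langle\Xi,\mathcal H\rangle|\le\|\Xi-\mathcal P\Xi\|_\infty\|\mathcal H\|_1+\|\Xi\|\,\|\mathcal P\mathcal H\|_*$.

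Consider $M$ Rademacher sums whose coefficient vectors have length at most $v$. By Khintchine's inequality, their largest modulus has $L^q$ norm at most $ev\sqrt t$ for every $t\ge\max\{q,\log M\}$. Hence $\|\Xi-\mathcal P\Xi\|_\infty$ has $L^q$ norm at most $e\sqrt{q\nu'}$.

Next, $\|\Xi\|\le2\max\operatorname{Re}(\mathbf u^*\overline{\boldsymbol\Xi}_f\mathbf v)$, where the maximum is over all $f$ and over $1/4$-nets of the two complex unit spheres. Here $M\le n_39^{4n_{(1)}}$ and $v\le\sqrt{n_3}$. Taking $t=9(n_{(1)}+q)$ bounds the $L^q$ norm of $\|\Xi\|$ by $6e\sqrt{n_3(n_{(1)}+q)}$.

Thus $\|V\|_{L^q}\le8e/60<1/e$. Markov's inequality gives $\mathbb P(V>1)\le e^{-q}$, and homogeneity completes the proof. ∎

### A.2 Proof of the recovery guarantee

Let $\varepsilon>0$ be sufficiently small in terms of $\delta$. The constants $C,c$ are chosen after $\varepsilon$. **In this subsection, constants in $O(\cdot)$ depend only on $\delta$, and not on $\varepsilon$.** Put $K=510\sqrt{n/n_3}\ge1$ and $j_0=\lceil1/\varepsilon\rceil$. For a set $J$ of tubes, $\mathcal H_J$ denotes the restriction of $\mathcal H$ to $J$.

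#### A.2.1 The random event

Apply Lemma 2 with $\mathcal P=\mathcal P_f$ and $q=(j_0+4)\log N$, taking for $I$ the complement of a set $J$ of at most $j_0$ tubes. By (3) and (9), we may assume $60\sqrt{q\nu'}\le\varepsilon$ and $j_0\le q\le n_3$. There are at most $N^{j_0+1}$ pairs $(f,J)$. By (10), with probability at least $1-N^{-3}$,
$$
\Delta(\mathcal H_{J^c})\ge\delta\|\mathcal H_{J^c}\|_1-\varepsilon\|\mathcal H\|_1-K\,S(\mathcal P_f\mathcal H)\quad\text{for all }\mathcal H,\text{ all real }f\text{ and all }|J|\le j_0. \tag{11}
$$

Also, $\|\mathcal X\|_F^2\ge\sum_{\alpha\notin\Omega}(\mathcal L_0)_\alpha^2$, and this sum has mean at least $\delta\|\mathcal L_0\|_F^2$. Since $(\mathcal L_0)_\alpha=\langle\mathcal L_0,\mathcal P_T\mathbf e_\alpha\rangle$, we have $\sum_\alpha(\mathcal L_0)_\alpha^4\le2\nu\|\mathcal L_0\|_F^4$. Hoeffding's inequality gives
$$
\|\mathcal X\|_F^2\ge\tfrac\delta2\|\mathcal L_0\|_F^2 \tag{12}
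$$
except with probability $e^{-\delta^2/(4\nu)}\le N^{-3}$. The event of Theorem 1 is that (11) and (12) hold. The rest of the proof is deterministic.

#### A.2.2 Normalization

Replacing $(\mathcal X,\lambda)$ by $(t\mathcal X,\lambda/t)$, we may assume $S(\mathcal L_0)=1$. Put $x=\sqrt\Lambda$. We claim that
$$
\omega\le\varepsilon,\qquad\beta\le\varepsilon x,\qquad x\le xK\le\varepsilon,\qquad x^2K\|\mathcal E_0\|_1\le\varepsilon,\qquad xn_3\|\mathcal E_0\|_F\le\varepsilon. \tag{13}
$$
The first two bounds follow from (3) and the left side of (4). The right side of (4), together with (12), gives
$$
x^2K\sqrt N\,(\|\mathcal L_0\|_F+\|\mathcal E_0\|_F)\le\varepsilon .
$$
This implies the fourth bound. It implies the third because $1\le n_3g\|\mathcal L_0\|_1\le x\sqrt N\|\mathcal L_0\|_F$ by (8). It implies the fifth because $n_3\le n_3\|\mathcal U*\mathcal V^*\|_F\le n_3g\sqrt N\le x\sqrt N$.

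Define
$$
\Psi(\mathcal L)=\Phi(\mathcal L)-x^2\|\mathcal E_0\|_1=R(\mathcal L)-1+x^2\Delta(\mathcal L-\mathcal L_0).
$$
By Lemma 1 with $\mathcal A=\mathcal L_0$, the set $\{\Psi\le2x\}$ is nonempty. **Fix any $\mathcal L\neq\mathcal O$ in this set**, and write
$$
\mathcal H=\mathcal L-\mathcal L_0,\qquad h=\|\mathcal H\|_1,\qquad\sigma=\|\mathcal L\|,\qquad\tau=\tau(\mathcal L).
$$
By (F1), $\sigma\le1+h$.

#### A.2.3 One singular value dominates

**Lemma 3.** *The singular value $\sigma$ of $\overline{\mathbf L}$ is simple and occurs at a real frequency $f$. With $p=S(\mathcal P_f\mathcal H)$, we have*
$$
(1-12\varepsilon)\frac\tau\sigma+x^2\big(\Delta(\mathcal H)+Kp\big)\le2x, \tag{14}
$$
$$
h\le\frac4{\delta x},\qquad\sigma\ge\frac\delta{6x},\qquad p\le S(\Pi_f\mathcal L)\le\tau=O(1). \tag{15}
$$

*Proof.* From $\Delta(\mathcal H)\ge h-2\|\mathcal E_0\|_1$ and $R\ge1$ we get $h\le2/x+2\|\mathcal E_0\|_1$. By (13), $x^2K\sigma\le5\varepsilon$.

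From $\Delta(\mathcal H)\ge-\|\mathcal E_0\|_1$ we get $R(\mathcal L)\le1+3\varepsilon$. By (F3), $\tau/\sigma\le7\varepsilon$ and $R(\mathcal L)-1\ge(1-7\varepsilon)\tau/\sigma$. In particular, $\sigma$ is simple. Conjugate blocks have the same singular values, so $\sigma$ occurs at a real frequency $f$.

Since $\mathcal P_f\mathcal L_0=\mathcal O$, we have $p\le S(\Pi_f\mathcal L)\le\tau$. Thus $x^2Kp\le5\varepsilon\tau/\sigma$, and (14) follows.

By (11) with $J=\emptyset$, $\Delta(\mathcal H)+Kp\ge\delta h/2$. So (14) gives $h\le4/(\delta x)$ and $\tau\le3x\sigma=O(1)$.

Finally, let $\mathbf C=\mathbf P_0\overline{\mathbf L}\mathbf P_0'$. Applying (F2) in each block, and then (8) and (F1), we obtain
$$
\tau\ge\|\mathbf C\|_*-\|\mathbf C_f\|\ge(1-n_3gh)-(\|\mathcal L_0\|+\theta h)\ge\delta-\beta h\ge\delta/2 .
$$
Hence $\sigma\ge\tau/(3x)\ge\delta/(6x)$. ∎

By (15), the set $\{\Psi\le2x\}$ is bounded and stays away from $\mathcal O$. It is therefore compact, and a global minimizer exists.

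Let $\mathbf a,\mathbf b$ be the top singular vectors of $\overline{\mathbf L}$. They are supported in block $f$. Put $\mathbf M=\overline{\mathbf L}-\sigma\mathbf a\mathbf b^*$, so that $\|\mathbf M\|_*=\tau$.

**Lemma 4.** *Let $\mathcal L=\mathcal B+\mathcal D$ with $\|\mathcal D\|_1=O(1/x)$. Let $\mathbf P,\mathbf P'$ be block diagonal orthogonal projections whose $f$-th blocks have diagonal entries at most $4\theta$. Suppose that $\mathbf P\overline{\mathbf B}=\overline{\mathbf B}\mathbf P'=:\mathbf M_0$ and $\|\mathbf M_0\|\le1$. Then*
$$
\mathbf P\mathbf M\mathbf P'=\mathbf M_0+\mathbf P\overline{\mathbf D}\mathbf P'-\mathbf W,\qquad\|\mathbf W\|_*=O(\theta\|\mathcal D\|_1).
$$

*Proof.* The identity holds with $\mathbf W=\sigma(\mathbf P\mathbf a)(\mathbf P'\mathbf b)^*$. We have $\sigma\mathbf P\mathbf a=\mathbf P\overline{\mathbf L}\mathbf b=\mathbf M_0\mathbf P'\mathbf b+\mathbf P\overline{\mathbf D}\mathbf b$. By (F1),
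$$
\sigma\|\mathbf P\mathbf a\|_2\le\|\mathbf P'\mathbf b\|_2+2\sqrt\theta\,\|\mathcal D\|_1 .
$$
The same holds with $\mathbf P\mathbf a$ and $\mathbf P'\mathbf b$ exchanged. So both vectors have length at most $2\sqrt\theta\|\mathcal D\|_1/(\sigma-1)$. The claim follows because $\sigma\ge2$ and $\|\mathcal D\|_1=O(\sigma)$. ∎

#### A.2.4 The difference concentrates on one tube

Let $m=|\overline{\mathbf H}_f(i,j)|$ be the largest modulus of an entry of the real matrix $\overline{\mathbf H}_f$. Let $\mathcal Z$ be the spike with the frequency, position and sign of this entry. Put
$$
\mathcal D=\mathcal H-m\mathcal Z,\qquad d=\|\mathcal D\|_1,\qquad d_0=\|\mathcal D_{ij:}\|_1 .
$$
Then $\overline{\mathbf D}_f(i,j)=0$, or equivalently $\langle\mathcal Z,\mathcal D\rangle=0$. Also $\mathcal P_f\mathcal D=\mathcal P_f\mathcal H$.

**Lemma 5.** *Both $x\sigma$ and $xm$ equal $1+O(\sqrt\varepsilon)$. Moreover, $d_0\le6\varepsilon d+p$ and $d=O(\varepsilon/x)$.*

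*Proof.* Apply Lemma 4 to $\mathcal L=\mathcal L_0+\mathcal H$ with the projections $\mathbf P_0,\mathbf P_0'$. By (8),
$$
\tau\ge\langle\mathbf Y_0,\mathbf P_0\mathbf M\mathbf P_0'\rangle\ge1-O(\beta h)=1-O(\varepsilon).
$$
Let $J$ consist of the $j_0$ tubes of $\mathcal H$ with the largest $\ell_1$ norms, and let $h_J=\|\mathcal H_J\|_1$. By (13), $\|(\mathcal E_0)_J\|_1\le\sqrt{j_0n_3}\|\mathcal E_0\|_F\le\varepsilon/x$. Hence $\Delta(\mathcal H_J)\ge h_J-2\varepsilon/x$.

Now use $\Delta(\mathcal H)=\Delta(\mathcal H_J)+\Delta(\mathcal H_{J^c})$ and (11) in (14). Dividing by $x$ and using (15), we obtain
$$
\Big(\frac1{x\sigma}+x\sigma-2\Big)+x(h_J-\sigma)+\delta x(h-h_J)\le O(\varepsilon). \tag{16}
$$
Each tube outside $J$ has $\ell_1$ norm at most $\varepsilon h$. Therefore
$$
(\sigma-1)^2\le\|\overline{\mathbf H}_f\|_F^2\le\min\{h_J^2+\varepsilon h^2,\ mh\}. \tag{17}
$$
The first bound in (17), with (15) and $1\le\varepsilon/x$, gives $\sigma\le h_J+O(\varepsilon/x)$. So the middle term of (16) is at least $-O(\varepsilon)$. The other two terms are nonnegative, and hence all three are $O(\varepsilon)$.

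It follows that $x\sigma=1+O(\sqrt\varepsilon)$ and $|h-\sigma|=O(\varepsilon/x)$. The second bound in (17) now gives
$$
h\ge m\ge2(\sigma-1)-h\ge h-O(\varepsilon/x).
$$
Thus $xm=1+O(\sqrt\varepsilon)$ and $d-d_0\le h-m=O(\varepsilon/x)$.

To bound $d_0$, let $\mathcal A$ equal $\operatorname{sgn}(\mathcal D)$ on the tube $(i,j)$ and zero elsewhere. The tensor $\mathcal A'=\Pi_f\mathcal A$ is supported on the same tube and has entries of modulus at most $2$. It differs from $\mathcal A$ by a multiple of $\mathcal Z$. Hence
$$
d_0=\langle\mathcal A',\mathcal D\rangle=\langle\mathcal P_T\mathcal A',\mathcal D\rangle+\langle\mathcal A,\mathcal P_f\mathcal D\rangle .
$$
The last term is at most $p$, because $\|\mathcal A\|\le n_3$. For the first term, write
$$
\mathcal P_T\mathcal A'=\mathcal U*\mathcal U^**\mathcal A'+\mathcal A'*\mathcal V*\mathcal V^*-\mathcal U*\mathcal U^**\mathcal A'*\mathcal V*\mathcal V^* .
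$$
Every tube of each summand is zero, or is a circular convolution of $\mathcal A'_{ij:}$ with one or two tubes of $\ell_1$ norm at most $\omega$. So $\|\mathcal P_T\mathcal A'\|_\infty\le2(2\omega+\omega^2)\le6\varepsilon$. This proves $d_0\le6\varepsilon d+p$. Since $p=O(1)=O(\varepsilon/x)$, we conclude that $d=O(\varepsilon/x)$. ∎

#### A.2.5 Exactness

We now compare $\mathcal L$ with $\mathcal B=\mathcal L_0+m\mathcal Z$.

**Lemma 6.** $R(\mathcal L)-R(\mathcal B)\ge xp/2-O(\varepsilon x^2d)$.

*Proof.* Put $\sigma_0=\|\mathcal B\|$ and $\tau_0=\tau(\mathcal B)$. Then $|\sigma_0-m|\le1$, and $\tau_0\le1$ by (F2). The top singular vectors $\mathbf a_0,\mathbf b_0$ of $\overline{\mathbf B}$ lie in block $f$. Let $\mathbf M_0=\overline{\mathbf B}-\sigma_0\mathbf a_0\mathbf b_0^*$.

Define $\mathbf P,\mathbf P',\mathbf Y$ to agree with $\mathbf P_0,\mathbf P_0',\mathbf Y_0$ outside block $f$. In block $f$, let them be the column projection, the row projection and the polar partial isometry of $(\mathbf M_0)_f$. Then
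$$
\mathbf P\overline{\mathbf B}=\overline{\mathbf B}\mathbf P'=\mathbf M_0,\qquad\mathbf Y=\mathbf P\mathbf Y\mathbf P',\qquad\|\mathbf Y\|\le1,\qquad\langle\mathbf Y,\mathbf M_0\rangle=\tau_0 .
$$

*Step 1: the new projections are incoherent.* Let $\mathbf A=(\overline{\mathbf L}_0)_f$, so that $\overline{\mathbf B}_f=\mathbf A\pm m\mathbf e_i\mathbf e_j^*$ and $\|\mathbf A\mathbf e_j\|_2\le\sqrt\theta$. The identity $\mathbf P_f\overline{\mathbf B}_f\mathbf e_j=(\mathbf M_0)_f\mathbf P'_f\mathbf e_j$ gives
$$
m\|\mathbf P_f\mathbf e_i\|_2\le\sqrt\theta+\|\mathbf P_f'\mathbf e_j\|_2 .
$$
Together with the transposed inequality, this bounds both lengths by $\sqrt\theta/(m-1)\le\sqrt\theta$.

A unit vector $\mathbf v$ in the range of $\mathbf P_f$ thus has $|v_i|\le\sqrt\theta$. It can be written as $\mathbf u+t\mathbf e_i$ with $\mathbf u$ in the range of $\overline{\mathbf U}_f$. Every coordinate of $\mathbf u$ has modulus at most $\sqrt\theta\|\mathbf u\|_2$. So $|t|\le\sqrt\theta(1+\|\mathbf u\|_2)$ and $\|\mathbf u\|_2\le1+|t|$. As $\theta\le1/9$, this gives $\|\mathbf u\|_2\le2$, and hence $\|\mathbf v\|_\infty\le2\sqrt\theta$.

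Therefore the diagonal entries of $\mathbf P_f$, and likewise those of $\mathbf P_f'$, are at most $4\theta$. The entries of $\mathbf Y_f$ then have modulus at most $4\theta$, while those of $(\mathbf Y_0)_f$ have modulus at most $\theta$. In the other blocks, the diagonal entries of $\mathbf P,\mathbf P'$ are at most $\omega$. By (8) and (F1),
$$
|\langle\mathbf Y,\overline{\mathbf D}\rangle|\le5\beta d,\qquad\|\mathbf P\overline{\mathbf D}\mathbf P'\|\le4\omega d. \tag{18}
$$

*Step 2: the small singular values.* Let $\mathbf C=\mathbf P\mathbf M\mathbf P'$. Lemma 4, (13) and (18) give
$$
\|\mathbf C\|_*\ge\langle\mathbf Y,\mathbf C\rangle\ge\tau_0-O(\varepsilon xd),\qquad\|\mathbf C-\mathbf M_0\|=O(\varepsilon d).
$$
Outside block $f$, the blocks of $(\mathbf I-\mathbf P)\mathbf M(\mathbf I-\mathbf P')$ are those of $\mathcal P_f\mathcal H$. So (F2) yields
$$
\tau\ge\tau_0+p-O(\varepsilon xd). \tag{19}
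$$
Define $\Gamma(\mathbf M)=\|\mathbf M\|_*^2-\|\mathbf M\|_F^2=\sum_{l\ne l'}\sigma_l(\mathbf M)\sigma_{l'}(\mathbf M)$. This quantity is nondecreasing in each singular value. We have $\|\mathbf C\|_*^2\ge\tau_0^2-O(\varepsilon xd)$ and
$$
\|\mathbf C\|_F^2-\|\mathbf M_0\|_F^2\le\|\mathbf C+\mathbf M_0\|_*\|\mathbf C-\mathbf M_0\|=O(\varepsilon d).
$$
Consequently,
$$
\Gamma(\mathbf M)\ge\Gamma(\mathbf C)\ge\Gamma(\mathbf M_0)-O(\varepsilon d). \tag{20}
$$

*Step 3: the large singular value.* Block $f$ of $\sigma_0\mathbf a_0\mathbf b_0^*$ equals $\pm m\mathbf e_i\mathbf e_j^*+\mathbf A-(\mathbf M_0)_f$. Its entries other than $(i,j)$ have modulus at most $2$. Since $\overline{\mathbf D}_f(i,j)=0$,
$$
\sigma\ge\langle\mathbf a_0\mathbf b_0^*,\overline{\mathbf L}\rangle\ge\sigma_0-2d/\sigma_0=\sigma_0-O(xd). \tag{21}
$$

*Step 4: the ratio.* We have $\Gamma(\overline{\mathbf L})=2\sigma\tau+\Gamma(\mathbf M)$, and similarly for $\overline{\mathbf B}$. By (19)–(21),
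$$
\Gamma(\overline{\mathbf L})-\Gamma(\overline{\mathbf B})\ge2\sigma p-O(\varepsilon d),\qquad0\le\Gamma(\overline{\mathbf B})=O(1/x).
$$
Next, $S(\mathcal D)\le\|\overline{\mathbf D}_f\|_*+S(\Pi_f\mathcal L)+S(\mathcal L_0)\le d+O(1)$. Therefore
$$
Q(\mathcal L)^2-Q(\mathcal B)^2=\langle2\overline{\mathbf L}_0+\overline{\mathbf D},\overline{\mathbf D}\rangle\le(2+S(\mathcal D))\,d=O(\varepsilon d/x).
$$
Both $Q(\mathcal L)$ and $Q(\mathcal B)$ equal $(1+O(\sqrt\varepsilon))/x$. Since $R^2=1+\Gamma/Q^2$,
$$
R(\mathcal L)^2-R(\mathcal B)^2=\frac{\Gamma(\overline{\mathbf L})-\Gamma(\overline{\mathbf B})}{Q(\mathcal L)^2}-\Gamma(\overline{\mathbf B})\frac{Q(\mathcal L)^2-Q(\mathcal B)^2}{Q(\mathcal L)^2Q(\mathcal B)^2}\ge\frac32xp-O(\varepsilon x^2d).
$$
Dividing by $R(\mathcal L)+R(\mathcal B)\in[2,3]$ proves the lemma. ∎

*Proof of (i).* By Lemma 5 and (13), the nonzero entries of $m\mathcal Z$ have modulus
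$$
m/n_3\ge1/(2xn_3)>2\|\mathcal E_0\|_\infty. \tag{22}
$$
On the tube $(i,j)$, the sign of $m\mathcal Z-\mathcal E_0$ is therefore $n_3\mathcal Z$. This is orthogonal to $\mathcal D$, so adding $\mathcal D$ does not decrease the $\ell_1$ norm of $m\mathcal Z-\mathcal E_0$ on that tube. Outside the tube, apply (11) to $\mathcal D$ with $J=\{(i,j)\}$. With Lemma 5, this gives
$$
\Delta(\mathcal H)-\Delta(m\mathcal Z)\ge\delta(d-d_0)-\varepsilon d-Kp\ge(\delta-7\varepsilon)d-2Kp .
$$
Combining this with Lemma 6 and $xK\le\varepsilon$, we get
$$
\Psi(\mathcal L)-\Psi(\mathcal B)\ge\big(\tfrac12-2\varepsilon\big)xp+\big(\delta-O(\varepsilon)\big)x^2d\ge\tfrac\delta2x^2d .
$$
If $\mathcal L$ is a global minimizer, then $d=0$, which is (5). The estimate for $m$ follows from Lemma 5 after undoing the normalization.

*Proof of (ii).* By (22), the entries of $\hat{\mathcal E}=\mathcal E_0-m\mathcal Z$ of largest modulus lie in the tube $(i,j)$. With $\chi=n_3\mathcal Z_{ij:}$, we have
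$$
\operatorname{sgn}(\hat{\mathcal E}_{ijk})=-\chi_k,\qquad|\hat{\mathcal E}_{ijk}|=m/n_3-\chi_k(\mathcal E_0)_{ijk}.
$$
Since $\mathcal P_f\mathcal Z=\mathcal O$, inequality (11) with $J=\emptyset$ gives, for every spike,
$$
\Delta(t\mathcal Z)\ge\delta|t|/2\qquad(t\in\mathbb R). \tag{23}
$$
So $0$ is the unique median of the numbers $\chi_k(\mathcal E_0)_{ijk}$. The median of $|\hat{\mathcal E}_{ij:}|$ is therefore $m/n_3$, and (ii) follows. ∎

## Appendix B Remaining proofs

**Proof of Proposition 1.** Let $\mathcal H$ be the restriction of $\operatorname{sgn}(\mathcal E_0)$ to $s$ entries of its support. For small $t>0$, we have $\|\mathcal E_0-t\mathcal H\|_1=\|\mathcal E_0\|_1-ts$ and
$$
\frac{\|\mathcal L_0+t\mathcal H\|_*}{\|\mathcal L_0+t\mathcal H\|_F}\le\frac{\|\mathcal L_0\|_*+t\|\mathcal H\|_*}{\|\mathcal L_0\|_F-t\sqrt s}.
$$
Since $\|\mathcal L_0\|_*\le\sqrt r\|\mathcal L_0\|_F$, local minimality forces $\lambda\|\mathcal L_0\|_F\,s\le\|\mathcal H\|_*+\sqrt{rs}$. For $s=1$ we have $\|\mathcal H\|_*=1$, which proves (a).

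For $s=\|\mathcal E_0\|_0$, the bound $\|\mathcal H\|_*\le\sqrt{n_{(2)}s}$ gives $\lambda\|\mathcal L_0\|_F\le2\sqrt{n_{(2)}/s}$. If $\mathcal L_0$ is a global minimizer, Lemma 1 also gives
$$
(R_0-1)^2\le4\Lambda S(\mathcal L_0)=4n_3R_0\lambda\|\mathcal L_0\|_F .
$$
These two bounds prove (b). ∎

**Proof of Corollary 1.** The blocks of $\overline{\mathbf L}_0$ with $0\le f\le n/2$ are independent. Each is a product of real or complex Gaussian matrices. Its law is invariant under orthogonal, respectively unitary, multiplication on either side. We use three standard estimates [11], whose total failure probability is $O(n^{-3})$.

First, all singular values of the Gaussian factors are within a constant factor of their common scale. Hence $\|\mathcal L_0\|_*\gtrsim\sqrt r\|\mathcal L_0\|_F$ and $\|\mathcal L_0\|\lesssim S(\mathcal L_0)/(rn)$.

Second, a uniformly random rank-$r$ projection $\mathbf P$ and a fixed unit vector $\mathbf v$ satisfy $|\mathbf v^*\mathbf P\mathbf v-r/n|\lesssim\sqrt{r'\log n}/n$, except with probability $n^{-10}$. By polarization, the same bound holds for all entries of $\mathbf P_0-(r/n)\mathbf I$ and $\mathbf P_0'-(r/n)\mathbf I$. So we may take $\nu,\theta\lesssim r'/n$. Parseval's identity and the Cauchy–Schwarz inequality give $\omega\lesssim\sqrt{r'\log n/n}$. Thus (3) holds.

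Third, fix $i$ and condition on the lengths of the $i$-th rows of the blocks of $\mathbf Y_0$. These lengths are $O(\sqrt{r'/n})$, and for $0\le f\le n/2$ the rows are independent and uniform on spheres. Their coordinates are centered and subgaussian with parameter $O(\sqrt{r'}/n)$. Fourier inversion and a union bound give $g^2\lesssim r'\log n/n^3$.

Therefore $\beta^2\lesssim r'\log n/n$, and the left side of (4) is $O\big(r'\log n/(n^{5/2}\sqrt r\|\mathcal L_0\|_F)\big)$. This is at most $\lambda$ when $c'$ is small. ∎

**Proof of Theorem 2.** Let $\mathcal B=\mathcal L_0+m\mathcal Z$ be a global minimizer. By (23),
$$
\Phi(\mathcal B)\ge R(\mathcal B)-1+\Lambda\|\mathcal E_0\|_1+\Lambda\delta m/2 .
$$
Lemma 1 with $\mathcal A=\mathcal X$ then gives $\Lambda\|\mathcal E_0\|_1\le2\sqrt{\Lambda S(\mathcal X)}$. This is the upper bound in (6).

Put $\ell=\sqrt N\|\mathcal L_0\|_F\ge\|\mathcal L_0\|_1$. Since $R(t\mathcal Z)=1$, letting $t\to0$ gives $\Phi(\mathcal B)\le\Lambda\|\mathcal X\|_1$. Hence
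$$
R(\mathcal B)-1+\Lambda\delta m/2\le\Lambda\ell .
$$
It follows that $m\le2\ell/\delta$ and $\|\mathcal B\|\le3\ell/\delta$. By (F2), $\tau(\mathcal B)\ge S(\mathcal L_0)-2\|\mathcal L_0\|\ge S(\mathcal L_0)/2$.

Let $y=\delta S(\mathcal L_0)/(6\ell)$. Then $y\le1$, because $S(\mathcal L_0)\le n_3\sqrt{n_{(2)}}\|\mathcal L_0\|_F\le\ell$. By (F3), $\Lambda\ell\ge\sqrt{1+y}-1\ge y/3$. This is the lower bound in (6). ∎

**Proof of Theorem 3.** Apply Lemma 2 to all indices, with $\mathcal P=\mathcal P_{T^\perp}$, $\nu'=2\nu$ and $q=3\log N$. Summing (2) shows that $\nu\ge1/n_{(2)}$, so $q\le n_{(1)}$ for small $c$. With probability at least $1-N^{-3}$, all $\mathcal H$ satisfy
$$
\sum_\alpha\psi_\alpha(\mathcal H_\alpha)\ge\tfrac\delta2\|\mathcal H\|_1-510\sqrt{n_{(1)}n_3}\,\|\mathcal P_{T^\perp}\mathcal H\|_* .
$$
By (F2), $\|\mathcal L_0+\mathcal H\|_*\ge\|\mathcal L_0\|_*+\langle\mathcal U*\mathcal V^*,\mathcal H\rangle+\|\mathcal P_{T^\perp}\mathcal H\|_*$. Expand the denominator in (1) as $\mathcal H\to\mathcal O$, allowing the remainder to depend on the data. The change in the objective, multiplied by $\|\mathcal L_0\|_F$, is at least
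$$
\langle\mathcal G,\mathcal H\rangle+\|\mathcal P_{T^\perp}\mathcal H\|_*+\lambda\|\mathcal L_0\|_F\sum_\alpha\psi_\alpha(\mathcal H_\alpha)-O(\|\mathcal H\|_F^2).
$$
This is at least $\big(\tfrac\delta2\lambda\|\mathcal L_0\|_F-\|\mathcal G\|_\infty\big)\|\mathcal H\|_1-O(\|\mathcal H\|_F^2)$, which is positive for small $\mathcal H\ne\mathcal O$.

For (7), put $w_\alpha=1-|(\mathcal E_0)_\alpha|\,\|\mathcal E_0\|_1/\|\mathcal E_0\|_F^2$. By hypothesis, $|w_\alpha|\le1$. The second term of the objective changes by
$$
\lambda\sum_{(\mathcal E_0)_\alpha=0}|\mathcal H_\alpha|-\lambda\sum_{(\mathcal E_0)_\alpha\ne0}w_\alpha\operatorname{sgn}(\mathcal E_0)_\alpha\mathcal H_\alpha+O(\|\mathcal H\|_F^2).
$$
Under M1 this is at least $\lambda\sum_\alpha\psi_\alpha(\mathcal H_\alpha)-O(\|\mathcal H\|_F^2)$, so the same argument applies. ∎
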